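# On Controlling Knockout Tournaments When Every Match Is Uncertain: A Quasi-Polynomial Approximation Scheme for Bradley–Terry Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** The designer of a single-elimination tournament wants a seeding that maximizes the probability that a chosen player wins. For general match probabilities this objective is NP-hard to approximate within any factor, and the known fixed-parameter algorithm needs all but a few matches to have a certain outcome. We give a deterministic quasi-polynomial-time approximation scheme for the Bradley–Terry (Elo) model, in which every match is uncertain. The guarantee is multiplicative and the strengths are arbitrary. Polylogarithmically many players may also have arbitrary probabilities against one another. Our main tool is a transfer theorem. For ratings in a polylogarithmic range, any seeding can be repaired after an inverse-polylogarithmic change of all ratings, with almost no loss in value.

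## 1 Introduction

In a single-elimination (SE) tournament, $n$ players, where $n$ is a power of two, are placed on the leaves of a perfect binary tree. The placement is called a *seeding*. At each inner node the winners of the two subtrees play a match, and the winner at the root wins the tournament. Following Vu, Altman and Shoham [11], a long line of work asks how efficiently a designer can choose the seeding in favor of a player $\alpha^*$.

If the result of every possible match is known, this is Tournament Fixing (TF). In Probabilistic Tournament Fixing (PTF) the designer knows only the probability $P_{i,j}=1-P_{j,i}$ that $i$ beats $j$, and matches are independent. We write OPT for the largest winning probability of $\alpha^*$ over all seedings. TF is NP-complete [2], so it is NP-hard even to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$. Any approximation guarantee therefore needs an assumption on $P$.

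Blažej, Gupta, Ramanujan and Strulo [3] gave the first fixed-parameter algorithm for PTF. Its parameters are the number of uncertain matches and the feedback arc set number of the digraph of certain results. Their instances consist of a deterministic hierarchy and a few *affected* players, whose matches against one another may deviate from it.

Forecasts obtained from ratings are different, since all $\binom n2$ matches are uncertain. The standard model is that of Bradley and Terry [4], which underlies Elo ratings. Player $i$ has a strength $w_i>0$ and beats $j$ with probability $w_i/(w_i+w_j)$. We show that the designer can still seed almost optimally when this model replaces the deterministic hierarchy.

**Our contributions.** An instance of PTF is *Bradley–Terry with $k$ exceptional players* if it comes with positive rational strengths and a set $X\ni\alpha^*$ of $k$ players such that $P_{i,j}=w_i/(w_i+w_j)$ unless both $i$ and $j$ lie in $X$. Entries within $X$ are arbitrary and may be 0 or 1. The plain Bradley–Terry model is the case $k=1$.

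**Theorem 1.** *Given $\varepsilon\in(0,1)$ and a Bradley–Terry instance with $k$ exceptional players and bit size $L$, one can deterministically compute a seeding in which $\alpha^*$ wins with probability at least $(1-\varepsilon)\mathrm{OPT}$, in time*
$$2^{(k\log n/\varepsilon)^{O(1)}}\cdot L^{O(1)}.$$

Nothing is assumed about the ratios of the strengths or the size of OPT. We know of no earlier approximation scheme for this problem that runs in subexponential time, even for $k=1$ and strengths within a constant factor of each other.

The natural approach is to round the *ratings* $\ln w_i$ to polylogarithmically many values and use dynamic programming. The difficulty is to justify the rounding. An error of $\delta$ in the ratings affects all $n-1$ matches, so the direct estimate loses a factor $e^{O(n\delta)}$. For general matrices, errors do accumulate over all matches [5]. Nor is there an obviously safe direction in which to round, because a stronger opponent can help $\alpha^*$ by eliminating a still stronger one.

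We do not try to show that a given seeding survives rounding. Instead we change the seeding as the ratings change. We call this task Seeding Transfer and solve it in three steps.

1. We give up a few subtrees that hardly affect the result. Their players form a reserve.
2. We show that a subtree that is sometimes won by a certain type of player can be rebuilt from the reserve, at a controlled price, so that this type almost always wins.
3. We show that if no rebuilding is worth its price, then the total sensitivity to the ratings is only polylogarithmic.

**Implications for other rating models:** The transfer theorem uses only monotonicity and a Lipschitz condition. It gives a quasi-polynomial scheme for every model with these properties, including Thurstone's Gaussian model, provided that the ratings lie in a polylogarithmic range (Theorem 15).

**Implications for hardness:** Unless NP has quasi-polynomial-time algorithms, no constant-factor approximation of Bradley–Terry PTF is NP-hard. So the inapproximability that protects general tournaments from manipulation does not carry over to this model.

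### 1.1 Related work

For TF, fixed-parameter algorithms are known for the feedback arc set number [10], the feedback vertex set number [13], and the in-degree or out-degree of $\alpha^*$ [9]. Aziz et al. [2] solve TF in polynomial time for a constant number of player types. Chaudhary et al. [6] allow uncertain matches, but study coalitions that throw matches under a given seeding.

The work closest to ours is [3]. From it we borrow the idea of guessing a *blueprint* around a few special players and describing everyone else by counts. Its instances are limits of ours as the ratios of consecutive strengths tend to infinity. Theorem 1 does not subsume its result, which is exact and fixed-parameter tractable.

Vu et al. [11] raised the complexity of PTF for monotone matrices, which include Bradley–Terry matrices. Optimal seedings for ordered players have been studied for small tournaments [8] and by heuristic search [7]. Adler et al. [1] bound Bradley–Terry winning probabilities under random seedings. Chatterjee et al. [5] study how a *fixed* seeding responds to errors in $P$. They exhibit a matrix whose only winning seeding loses $(n-1)\delta$, to first order, under errors of size $\delta$.

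## 2 Preliminaries

All trees are perfect binary trees, and leaves have height 0. We identify a node with the subtree below it. An *antichain* is a set of pairwise disjoint subtrees. In a seeded tree, $W_v$ is the random winner of $v$. We write $\log$ for $\log_2$, and $y^+=\max(y,0)$, $y^-=\max(-y,0)$.

**Definition 2 (Rating model).** A *rating model* on a closed interval $I$ is a function $\sigma\colon I\times I\to(0,1)$ such that

- (R1) $\sigma(a,b)+\sigma(b,a)=1$;
- (R2) $\sigma(a,b)$ is nondecreasing in $a$;
- (R3) $\ln\sigma$ is 1-Lipschitz in each argument.

A player rated $a$ beats a player rated $b$ with probability $\sigma(a,b)$.

It follows that $\sigma(a,b)\ge1/2$ for $a\ge b$, and that $\sigma$ itself is 1-Lipschitz in each argument. The Bradley–Terry model is $\sigma(a,b)=1/(1+e^{b-a})$. When a player appears in a comparison or in a function of ratings, we mean that player's rating. If $v$ has children $v_1,v_2$, with independent winners $a$ and $b$, then for every function $\psi$,
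$$\mathbb E\,\psi(W_v)=\mathbb E\,[\sigma(a,b)\psi(a)+\sigma(b,a)\psi(b)].\tag{1}$$

**Lemma 3.** *The following hold in every seeded tree.*

*(a) If $\psi$ is nondecreasing, then $\mathbb E\,\psi(W_v)$ is at least the average of $\psi$ over the players in $v$.*

*(b) Let $U$ be an upward closed set of ratings. Replace every player rated in $U$ by a player rated outside $U$. Then no retained player's probability of winning decreases.*

*Proof.* Both parts follow by induction on the height. For (a), the expression inside the expectation in (1) is at least $(\psi(a)+\psi(b))/2$.

For (b), let $a$ be a retained player in $v_1$. By induction, $a$ wins $v_1$ at least as often as before. Also by induction, the new law of $W_{v_2}$ arises from the old one by moving the mass on $U$ to ratings outside $U$, which are lower. By (R1) and (R2), this does not decrease $\mathbb E\,\sigma(a,W_{v_2})$. ∎

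In Section 3, an *operation* is an arithmetic operation, a comparison, or an evaluation of an input function. Bit complexity is addressed in Section 4.

## 3 The Algorithm for Seeding Transfer and its Analysis

Section 4 uses only Theorem 4 from this section. For a *payoff* $g\colon I\to(0,\infty)$, let $\mathrm{val}_x(\gamma)$ be the expected payoff of the overall winner under the seeding $\gamma$ and the rating vector $x$.

> **Seeding Transfer**
>
> **Input:** An integer $H\ge16$; a rating model on an interval $I$ of length at most $H$; a payoff $g$ such that $\ln g$ is $H$-Lipschitz; $n\le2^H$ players with two rating vectors $x,x'\in I^n$; and a seeding $\gamma$.
>
> **Task:** Find a seeding $\gamma'$ with $\mathrm{val}_{x'}(\gamma')\ge(1-1/H)\,\mathrm{val}_x(\gamma)$.

**Theorem 4.** *There is an absolute constant $c_0$ such that, whenever $\|x-x'\|_\infty\le H^{-c_0}$, Seeding Transfer has a solution, and one can be found with $(nH)^{O(1)}$ operations.*

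Throughout the proof, $\delta=H^{-c_0}$, and exponents hidden in $H^{O(1)}$ do not depend on $c_0$. We scale $g$ so that $e^{-H^2}\le g\le1$.

**Types.** Cut $I$ into $t\le3H^2$ intervals of length at most $1/H$, called *types* and ordered from low to high. The type of a player is the interval containing its rating.

There are two such partitions whose sets of breakpoints are more than $\delta$ apart. For each player $i$, at least one of them gives $x_i$ and $x'_i$ the same type. We can therefore pass from $x$ to $x'$ in two stages, one for each partition. From now on we assume that no player changes type, and we prove the theorem with the factor $1-1/(2H)$.

**Plans.** We need to evaluate a seeding while the contents of some subtrees are still undecided.

**Definition 5 (Plans).** A *plan* consists of an antichain of *holes*, a *level* in $I$ for each hole, and a placement of distinct players on all leaves outside the holes. It is played as follows.

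- Each hole outputs a *ghost* of its level.
- Two players meet as usual.
- A player $b$ beats a ghost of level $\ell$ with probability $\sigma(b,\ell)$. Otherwise a ghost of level $\max(\ell,b)$ advances.
- When two ghosts meet, a ghost of the larger level advances.

The *value* $F$ of the plan is the expected payoff at the root, where ghosts have payoff 0. A node is *free* if it is disjoint from all holes.

The value can be computed bottom-up with $(nH)^{O(1)}$ operations. For a free node $v$ and $a\in I$, let $\Phi_v(a)$ be the value when $W_v$ is replaced by a player rated $a$. Thus $\mathbb E\,\Phi_v(W_v)=F$.

If $F>0$, then $\ln\Phi_v$ is $2H$-Lipschitz. To see this, fix the outputs of the siblings along the path from $v$ to the root, and fix which side wins each match on the path. Every rating or level on the path is then a 1-Lipschitz function of $a$. The contribution to $\Phi_v(a)$ is a constant times at most $H$ values of $\sigma$ and one value of $g$.

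**Lemma 6.** *Suppose that each hole instead outputs an independent random player rated at most its level. The two processes can be coupled so that, at every node, a player in the plan corresponds to the same player, and a ghost of level $\ell$ corresponds to a player rated at most $\ell$. In particular, filling each hole with players rated at most its level gives a seeding of value at least $F$.*

*Proof.* We use induction from the bottom. The only case to check is that a player $b$ meets a ghost of level $\ell$ corresponding to some $a\le\ell$. Since $\sigma(b,\ell)\le\sigma(b,a)$, we can let $b$ beat $a$ whenever $b$ beats the ghost. In every case the winner is rated at most $\max(\ell,b)$. ∎

Suppose that a modification inside a free node $C$ changes the law of its output from $\mu$ to $\mu'$. Its *loss at $C$* is $\sum_a(\mu(a)-\mu'(a))^+$, summed over players. Losses of successive modifications are subadditive.

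For a node $v$ in $C$, let $S_v(\ell)$ be the probability that $C$ outputs a ghost if $v$ becomes a hole of level $\ell$. By Lemma 6, creating this hole has loss at most
$$\Pr[W_v>\ell]+S_v(\ell).\tag{2}$$
The next lemma lets us find holes for which the second term is small.

**Lemma 7.** *The function $S_v$ is nondecreasing, and $\ln S_v$ is $H$-Lipschitz. Every antichain $\mathcal A$ in $C$ satisfies $\sum_{v\in\mathcal A}\mathbb E\,[S_v(W_v)^2]\le1$.*

*Proof.* We have $S_C=1$. If $v$ has children $v_1,v_2$, then
$$S_{v_1}(a)=\mathbb E\,[\sigma(a,W_{v_2})\,S_v(\max(a,W_{v_2}))].$$
The first two claims follow by induction on the depth.

Let $a=W_{v_1}$ and $b=W_{v_2}$. By Jensen's inequality,
$$\mathbb E\,S_{v_1}(a)^2+\mathbb E\,S_{v_2}(b)^2\le\mathbb E\,[(\sigma(a,b)^2+\sigma(b,a)^2)\,S_v(\max(a,b))^2].$$
The first factor on the right is at most $\max(\sigma(a,b),\sigma(b,a))$, which is the probability that the higher rated player wins. So the right side is at most $\mathbb E\,S_v(W_v)^2$. Applying this from the root downwards proves the last claim. ∎

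Since we want a multiplicative guarantee, we must also control unlikely events that carry much of the value. A standard exponential-moment argument does this.

**Lemma 8.** *Suppose that $F\ge e^{-H^2}/2$, and let $\mathcal A$ be an antichain of free nodes.*

*(a) For any functions $f_v$ from players to $[0,1]$,*
$$\sum_{v\in\mathcal A}\frac{\mathbb E\,[f_v(W_v)\Phi_v(W_v)]}{F}\le2H^2+2\sum_{v\in\mathcal A}\mathbb E\,f_v(W_v).$$

*(b) Suppose that $|\mathcal A|\ge H^2/\beta$, and that for each $v\in\mathcal A$ we are given a modification inside $v$ with loss at most $\beta$ at $v$. Then one of them, applied alone, leaves value at least $(1-4\beta)F$.*

*Proof.* (a) Let $\mathbb Q$ be the probability measure whose density is the payoff at the root divided by $F$. This density is at most $e^{2H^2}$. The left side equals $\mathbb E_{\mathbb Q}Y$, where $Y=\sum_vf_v(W_v)$. The summands are independent under the original measure, so
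$$\exp(\mathbb E_{\mathbb Q}Y)\le\mathbb E_{\mathbb Q}e^Y\le e^{2H^2}\,\mathbb E\,e^Y\le\exp(2H^2+(e-1)\mathbb EY).$$

(b) Take $f_v=(1-\mu'/\mu)^+$, where $\mu$ and $\mu'$ are the old and new laws at $v$. Then $\mathbb Ef_v(W_v)\le\beta$, and the new value is at least $F-\mathbb E[f_v(W_v)\Phi_v(W_v)]$. Apply (a) and average over $v$. ∎

**Building a reserve.** Define
$$M=Ht(2t+1),\qquad\beta=\frac1{100HM},\qquad\xi=\frac\beta{50t},$$
$$r=\frac{H^2}\beta,\qquad K'=\frac{36}{\xi\beta^2},\qquad K=2(H+1)K'(r+M).$$
All these numbers and their reciprocals are at most $H^{O(1)}$.

The following definitions refer to the input seeding $\gamma$ and the ratings $x$. The *grade* of a node $v$ is the highest type $z$ such that $W_v$ has type at least $z$ with probability at least $\xi$. For every type $c$ that occurs $N\ge1$ times in $v$, the node carries the *label* $(z,c,\lfloor\log N\rfloor)$. There are at most $t^2(H+1)$ labels.

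We partition the tree into *blocks*. Start with the root as the only block, and process the heights $j\ge1$ in decreasing order. While some label is carried by at least one but fewer than $K$ blocks of height $j$, replace these blocks by their children. Each label triggers this at most once per height, so we end with $H^{O(1)}$ blocks.

A *region* consists of all blocks with a given positive height and a given grade $z$. Within it, types above $z$ are *high* and the others are *low*. By Lemma 3(a), less than a $\xi$-fraction of the players in each block are high.

For a type $c$ occurring in a region, let $d(c)$ be the largest number of its players in one block of that region. We omit the region from this notation. A block is *$c$-rich* if it contains more than $d(c)/2$ players of type $c$. By construction, the region has at least $K$ such blocks.

The blocks, the regions and the numbers $d(c)$ now stay fixed. Every player will remain associated with its original region. The *reserve* of a region consists of its players that are not placed in the current plan.

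**Lemma 9.** *With $(nH)^{O(1)}$ operations one can construct a plan of value at least $(1-\frac1{25H})\mathrm{val}_x(\gamma)$ that has at most $M$ holes, each within a block of some region. In each region, with grade $z$, the following hold.*

1. *The size of the reserve equals the number of leaves in the holes. Every hole has level at least $\sup z$.*
2. *For each type $c$ occurring in the region, the reserve has between $d(c)/2$ and $(2t+1)d(c)$ players of type $c$.*
3. *Each high type $c$ occurring in the region has its own hole, of level $\sup c$, with at least $(2t+2)d(c)$ leaves.*

*Proof.* We use two steps, each of which alters one untouched block and leaves one hole in it. For each step we exhibit $r$ alternatives of loss at most $\beta$, at an antichain of free nodes. By Lemma 8(b), the best alternative multiplies the value by at least $1-4\beta$.

*Step A: turn a $c$-rich block of the region into a hole of level $\sup z$.* Call a node *heavy* if it contains at least $K'$ of the region's $c$-rich blocks. Suppose there are $r_0$ minimal heavy nodes. Then there are at most $(H+1)r_0$ heavy nodes. Every $c$-rich block lies in a non-heavy child of a heavy node, so $K\le2(H+1)r_0K'$. Hence $r_0\ge r+M$, and at least $r$ minimal heavy nodes are free and unaltered.

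Let $C$ be one of them, and let $B$ be one of the region's $c$-rich blocks in $C$. With probability at least $\xi$ we have $W_B\ge\sup z-1/H$, and then $S_B(W_B)\ge S_B(\sup z)/e$. By Lemma 7, some such $B$ satisfies
$$S_B(\sup z)\le e/\sqrt{\xi K'}\le\beta/2.$$
By (2), turning it into a hole has loss at most $\xi+\beta/2\le\beta$ at $C$.

*Step B: create the hole for a high type $c$.* There are at least $r$ untouched $c$-rich blocks. Let $B$ be any of them. Replace its players of types above $c$ by low players from the reserve. By Lemma 3(b), this has loss at most $\xi$ at $B$, and $B$ is still won by a low player with probability at least $1-\xi$. So type $c$ wins $B$ with probability at most $\xi$.

Let $2^i$ be the least power of two that is at least $(2t+2)d(c)$. Then $2^i<8t\,d(c)$, which is less than the size of $B$ because $8t\xi<1$. For each node $u$ of height $i$ in $B$, let $\mu_u$ be the probability that $W_u$ has type $c$. As $c$ is now the highest type in $B$, Lemma 3(a) gives $\sum_u\mu_u\ge1/(16t)$.

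Take $C=B$ in the definition of $S_u$. A ghost of level $\sup c$ never changes level in $B$. By (R3), a player of type $c$ who wins $u$ therefore goes on to win $B$ with probability at least $S_u(\sup c)/e$. Thus
$$\sum_u\mu_uS_u(\sup c)\le e\xi,$$
and some $u$ has $S_u(\sup c)\le16et\xi$. Make this $u$ a hole of level $\sup c$. By (2), the total loss at $B$ is at most $\xi+16et\xi\le\beta$.

In each region, first perform Step A once, for any type occurring there. This releases enough low players for all replacements in Step B, because $1-\xi\ge t\xi$, and we use only these players as replacements. Then perform Step A for every type occurring in the region, and Step B for every high one.

Properties 1 and 3 are immediate. The lower bound in Property 2 comes from Step A. The upper bound holds because at most $2t+1$ blocks of the region are altered. There are at most $M$ steps in total, and $4\beta M=1/(25H)$. In particular, the hypothesis of Lemma 8 holds throughout. ∎

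**Rebuilding a subtree.** A *pattern* assigns a type to each leaf of a tree. A *filling* of it places on each leaf a player of the assigned type, with any rating in that type. Given a price $p(c)>0$ for each type, the price of a pattern or a seeded tree is the sum of the prices on its leaves.

The next lemma says that making a type win almost surely costs little more, per unit of probability, than making it win occasionally. Using that type on every leaf would not achieve this, since the type may be rare and expensive.

**Lemma 10.** *Let $T$ be a seeded tree of height $j\le H$ that is won by type $c$ with probability $\mu>0$. With $(2^jH)^{O(1)}$ operations one can compute a pattern of height $j$ such that*

1. *it uses only types that occur in $T$ and are at most $c$;*
2. *every filling is won by type $c$ with probability at least $1-1/H$;*
3. *its price is $O(H^5)\,p(T)/\mu$.*

*Proof.* *Choosing a player to imitate.* For a player $a$ of type $c$, let $T_0,\dots,T_{j-1}$ be the subtrees hanging off its path to the root, where $T_i$ has height $i$. Put
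$$s_i=\mathbb E\,\sigma(a,W_{T_i}),\qquad\omega_i=\prod_{l=i}^{j-1}s_l,\qquad\kappa(a)=\frac{p(c)}{\omega_0}+\sum_{i<j}\frac{p(T_i)}{\omega_i}.$$
Then $\omega_0$ is the probability that $a$ wins $T$. Also, $\omega_0/\omega_i$ is the probability that $a$ wins its own subtree of height $i$, and these probabilities sum to at most 1 within each such subtree. Summing over the players of type $c$ therefore gives
$$\sum_a\omega_0(a)\kappa(a)\le(j+1)p(T).$$
Since $\sum_a\omega_0(a)=\mu$, we can fix $a$ with $\kappa:=\kappa(a)\le(H+1)p(T)/\mu$.

Put $q_i=\max(1/2,\,s_i-3/H)$ and $u_i=\prod_{l=i}^{j-1}q_l$. Since $s_i\le(1+6/H)q_i$, we have $u_i\ge e^{-6}\omega_i$. Since $2q_i\ge1$, the sequence $2^i/u_i$ is nondecreasing.

Call round $i$ *easy* if $q_i>1/2$. By Lemma 3(a), $s_i$ is at most the average of $\sigma(a,b)$ over the players $b$ in $T_i$. So in an easy round, at least a $1/H$-fraction of these players satisfy $\sigma(a,b)\ge s_i-1/H$. Let $y_i$ be the type of a cheapest one. Then
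$$2^ip(y_i)\le H\,p(T_i).\tag{3}$$
Since $\sigma$ is 1-Lipschitz, any player of type $c$ beats any player of type at most $y_i$ with probability at least $s_i-3/H=q_i>1/2$. In particular $y_i<c$.

*The construction.* Let $G_0$ be a single leaf of type $c$. We obtain $G_{i+1}$ from $G_i$ in one of two ways.

- *Doubling* joins two copies of $G_i$.
- *Padding* joins $G_i$ to $2^i$ leaves of a single type, namely the lowest $y_l$ over the easy rounds $l\ge i$.

To choose between them, we track a number $m_i$. Let $m_0=1$. Let $m_{i+1}=2q_im_i$ after doubling and $m_{i+1}=q_im_i$ after padding. Put $f_i=m_i2^{j-i}u_i$. Doubling preserves $f_i$ and padding halves it. We pad in round $i$ exactly when $f_i\ge8H$ and $m_i>1/H$. The pattern is $G_j$.

As long as $f_i\ge8H$, this rule keeps $m_i\le1$. Then $2^{j-i}u_i>1$, so there is an easy round $l$ with $i\le l<j$. This shows both that padding is well defined and that $f_j<8H$. Property 1 is clear.

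*The winning probability.* If $f_0<8H$, every leaf has type $c$. Otherwise, let $i^*$ be the first index with $f_{i^*}<8H$, so that $f_{i^*}\ge4H$.

All padding types used up to and including round $i$ are below $c$. If round $i$ is easy, they are at most $y_i$. So in round $i$ a player of type $c$ beats an opponent of another type with probability at least $q_i$. Hence type $c$ wins every filling of $G_i$ with probability at least $\nu_i$, where $\nu_0=1$ and
$$\nu_{i+1}=\begin{cases}q_i\nu_i&\text{after padding,}\\ \nu_i^2+2q_i\nu_i(1-\nu_i)&\text{after doubling.}\end{cases}$$
Here we used that $\nu\nu'+q(\nu+\nu'-2\nu\nu')$ is nondecreasing in both $\nu,\nu'\in[0,1]$.

Doubling gives $2q_i\nu_i(1-\nu_i)\le\nu_{i+1}\le2q_i\nu_i$. Thus $\nu_i\le m_i$ for all $i$. Before round $i^*$ we double only when $m_i\le1/H$, so
$$\nu_{i^*}\ge(1-1/H)^Hm_{i^*}\ge m_{i^*}/4.$$
From round $i^*$ on we always double. The odds $o_i=\nu_i/(1-\nu_i)$ then satisfy
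$$o_{i+1}=o_i\,\frac{o_i+2q_i}{1+2(1-q_i)o_i}\ge2q_io_i,$$
because $4q_i(1-q_i)\le1$. Hence $o_j\ge f_{i^*}/4\ge H$, which proves Property 2.

*The price.* The number of copies of $G_i$ used in building $G_j$ is $m_j/(m_iu_i)$, and $m_j=f_j<8H$. So the leaves of type $c$ cost at most $8Hp(c)/u_0\le8e^6H\kappa$.

If we pad in round $i$ with type $y_l$, then $m_i>1/H$. By (3), all copies of this padding together cost at most
$$8H^2\,\frac{2^i}{u_i}\,p(y_l)\le8H^2\,\frac{2^l}{u_l}\,p(y_l)\le8H^3\,\frac{p(T_l)}{u_l}\le8e^6H^3\kappa.$$
Summing over at most $H$ rounds proves Property 3. ∎

**Local search.** In each region, set $p(c)=10H^2/d(c)$. Every original block has price at most $10H^2t$, so all players of all regions have total price $H^{O(1)}$.

Let $\mathcal V_j$ be the set of free nodes of height $j$ that are contained in a block, possibly as its root. Let $v\in\mathcal V_j$ with $j\ge1$, and let $c$ be a type currently occurring in $v$. The *move* $(v,c)$ applies Lemma 10 to $v$, fills the pattern from the region's reserve in some fixed way, and puts the result in place of $v$. The old players of $v$ join the reserve.

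The *cost* $\pi(v,c)$ is the price of the old subtree plus that of the new one. We write $\pi(v,a)$ for the cost associated with the type of $a$. By Lemma 10, for every $j\ge1$,
$$\sum_{v\in\mathcal V_j}\mathbb E\,\pi(v,W_v)\le\sum_{v\in\mathcal V_j}(1+O(tH^5))\,p(v)\le H^{O(1)}.\tag{4}$$

A move is *profitable* if its cost $\pi$ is at most 1 and it raises the value above $(1+\pi)F$. A plan is *stable* if the reserves suffice for any single move of cost at most 1, and no move is profitable.

Put $\varphi_v=\Phi_v/F-1$. Let $D_v(a)$ be the Lipschitz constant of $\varphi_v$ on the type containing $a$. For a leaf $v$, the number $D_v(W_v)$ measures the sensitivity of the value to the rating of the player at $v$.

**Lemma 11.** *In a stable plan with $F\ge e^{-H^2}/2$, we have $\sum_{v\in\mathcal V_0}D_v(W_v)\le H^{O(1)}$.*

*Proof.* We also track the harm that a weaker winner can do, namely $L_v(a)=\sup_{a'\le a}\varphi_v(a')^-$. Put
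$$J_v=\mathbb E\,[L_v(W_v)+D_v(W_v)],\qquad\theta_v=\mathbb E\,\varphi_v(W_v)^+=\mathbb E\,\varphi_v(W_v)^-.$$
The last equality holds because $\mathbb E\,\varphi_v(W_v)=0$.

We have $L_v\le1$. Since $\ln\Phi_v$ is $2H$-Lipschitz, we also have $D_v(a)\le2e^2H\,\Phi_v(a)/F$. Thus
$$J_v\le16H.\tag{5}$$

*From a node to its children.* Let $v$ be free, with children $v_1,v_2$, and write $b=W_{v_2}$. Then
$$\varphi_{v_1}(a')=\mathbb E\,[\sigma(a',b)\varphi_v(a')+\sigma(b,a')\varphi_v(b)].$$
Let $a'\le a$. If $b\le a$, then $\varphi_v(a')^-$ and $\varphi_v(b)^-$ are both at most $L_v(a)$, and we use
$$\sigma(b,a')=\sigma(b,a)+(\sigma(a,b)-\sigma(a',b)).$$
If $b>a$, we use $\sigma(a',b)\le\sigma(a,b)$ and $\sigma(b,a')\le1\le2\sigma(b,a)$. Together the two cases give
$$L_{v_1}(a)\le\mathbb E\,[\sigma(a,b)L_v(a)+2\sigma(b,a)\varphi_v(b)^-].\tag{6}$$

Next let $a',a''$ have the same type as $a$. The difference $\varphi_{v_1}(a')-\varphi_{v_1}(a'')$ equals
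$$\mathbb E\,\big[\sigma(a',b)(\varphi_v(a')-\varphi_v(a''))+(\sigma(a',b)-\sigma(a'',b))(\varphi_v(a'')-\varphi_v(b))\big].$$
By (R1) and (R3), we have $\sigma(a',b)\le e^{1/H}\sigma(a,b)$ and
$$|\sigma(a',b)-\sigma(a'',b)|\le e^{1/H}|a'-a''|\min(\sigma(a,b),\sigma(b,a)).$$
Moreover $|\varphi_v(a'')|\le|\varphi_v(a)|+D_v(a)/H$. Therefore
$$D_{v_1}(a)\le e^{2/H}\,\mathbb E\,\big[\sigma(a,b)D_v(a)+\sigma(a,b)|\varphi_v(a)|+\sigma(b,a)|\varphi_v(b)|\big].\tag{7}$$

Average (6) and (7) over $a=W_{v_1}$, add the symmetric bounds for $v_2$, and apply (1). Since $2+4e^{2/H}\le7$, we get
$$J_{v_1}+J_{v_2}\le e^{2/H}J_v+7\theta_v.\tag{8}$$

*Using stability.* Let $v\in\mathcal V_j$ with $j\ge1$, and let $a$ be a player in $v$ with $\pi(v,a)\le1$. Let $U$ be the winner of the subtree that the corresponding move would insert. The move is not profitable, so $\mathbb E\,\varphi_v(U)\le\pi(v,a)$.

With probability at least $1-1/H\ge1/2$, the player $U$ has the type of $a$, and then $\varphi_v(U)\ge\varphi_v(a)-D_v(a)/H$. Otherwise $U<a$, and then $\varphi_v(U)\ge-L_v(a)$. It follows that
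$$\varphi_v(a)^+\le2\pi(v,a)+\tfrac2H\,(L_v(a)+D_v(a)).$$

For players with $\pi(v,a)>1$ we use $\varphi_v(a)^+\le\Phi_v(a)/F$. We bound their total contribution by Lemma 8(a), taking $f_v$ to be their indicator, so that $\mathbb Ef_v(W_v)\le\mathbb E\,\pi(v,W_v)$. Altogether,
$$\sum_{v\in\mathcal V_j}\theta_v\le\frac2H\sum_{v\in\mathcal V_j}J_v+4\sum_{v\in\mathcal V_j}\mathbb E\,\pi(v,W_v)+2H^2.\tag{9}$$

A node of $\mathcal V_{j-1}$ with no parent in $\mathcal V_j$ is a block or a child of an ancestor of a hole. There are $H^{O(1)}$ such nodes, and (5) applies to each. Combining this with (4), (8) and (9) gives
$$\sum_{v\in\mathcal V_{j-1}}J_v\le e^{16/H}\sum_{v\in\mathcal V_j}J_v+H^{O(1)}.$$
The set $\mathcal V_{H+1}$ is empty, so iterating this inequality proves the lemma. ∎

*Proof of Theorem 4.* Start with the plan of Lemma 9 and the ratings $x$. Repeat the following until every player has been switched to its rating in $x'$.

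1. Make profitable moves until none remains.
2. Among the unswitched players, switch the one whose switch leaves the largest value.

We show by induction that Lemma 9 and all the switches together multiply the value by a factor of at least $1-1/(2H)$. Assume this holds up to the current moment. Then $F\ge e^{-H^2}/2$.

A profitable move of cost $\pi$ raises $\ln F$ by at least $\pi/2$, and $F\le1$. So the moves made so far cost at most $2(H^2+1)\le3H^2$ in total. Even with one further move of cost at most 1, the number of times a player of type $c$ enters or leaves a given reserve is at most
$$(3H^2+1)/p(c)<d(c)/2.$$
By Property 2 of Lemma 9, the reserves suffice for that move, and they hold at most $(2t+2)d(c)$ players of type $c$. Every move costs at least $10H^2/n$, so there are fewer than $n$ moves in total. In particular, Step 1 ends with a stable plan.

Let $J=H^{O(1)}$ be the bound of Lemma 11, and suppose that $i$ players are unswitched. If one of them is in a reserve, switching it does not change the value. Otherwise one of them occupies a leaf $v$ with $D_v(W_v)\le J/i$, and switching it multiplies the value by at least $1-\delta J/i$. Now
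$$\sum_{i\le n}\frac{\delta J}{i}\le2H\delta J\le\frac1{4H}$$
if $c_0$ is large enough. Since $\frac1{25H}+\frac1{4H}\le\frac1{2H}$, this completes the induction.

Finally we fill the holes of each region from its reserve. The players of each high type fit into that type's own hole. The low players take all remaining places. Every player is then rated at most the level of its hole, so Lemma 6 gives the required seeding. ∎

## 4 Application to PTF

We first deal with rounded instances. The next lemma combines dynamic programming over counts of player types, as in [2], with the usual trimming of states [12].

**Lemma 12.** *Suppose that $n\le2^H$ players have at most $q$ distinct ratings, in an interval of length at most $H$. With $(nH)^{O(q)}$ operations one can compute a list of seedings with the following property. For every seeding $\gamma$, some listed seeding gives each rating at least $1-1/H$ times its probability of winning under $\gamma$.*

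*Proof.* Every nonzero winning probability is at least $(e^{-H}/2)^H$. Round these probabilities down to powers of $\lambda=1-1/(nH)$. There are then $O(nH^3)^q$ possible rounded laws for the winner's rating.

For $i=0,1,\dots,\log n$, keep one seeded tree of height $i$ for each multiset of ratings and each rounded law that arises. For $i\ge1$, the candidates are all pairs of trees kept at height $i-1$.

By (1), the law at a node is bilinear in the laws at its children, with nonnegative coefficients. By induction, every tree of height $i$ therefore has a kept tree on the same multiset whose law is entrywise at least $\lambda^{2^i-1}$ times its own. Finally, $\lambda^n\ge1-1/H$. ∎

Now consider an instance of Theorem 1, with ratings $\ln w_i$, and put $h=\log n$. We may assume that $\mathrm{OPT}>0$. The ratings may have a huge range, so Theorem 4 does not apply directly. We reduce to short intervals by adding a second layer of special players to the blueprints of [3].

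**Blueprints.** The *sections* of a seeding are the maximal subtrees containing no exceptional player. Mark one strongest player in each section. The *pieces* are the maximal subtrees containing no exceptional or marked player. There are at most $kh$ sections and at most $kh^2$ pieces.

The *blueprint* records the identities and positions of the exceptional and marked players, and the largest rating $m_C$ in each piece $C$. All candidates for the blueprint can be enumerated in time $n^{O(kh^2)}$.

Fix the blueprint of an optimal seeding. A *configuration* places non-exceptional players, with any real ratings at most $m_C$, on the leaves of each piece $C$. Matches involving a non-exceptional player are never certain, so $\alpha^*$ wins with positive probability in every configuration.

**Lemma 13.** *Fix a configuration and a piece $C$. For $y\le m_C$, let $g_C(y)$ be the probability that $\alpha^*$ wins if the winner of $C$ is rated $y$. Then $\ln g_C$ is $h$-Lipschitz, and $\sup g_C\le n^2\inf g_C$.*

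*Proof.* Write $g_C(y)$ as a sum over the outcomes of the matches outside $C$. Each term has at most $h$ factors that depend on $y$, so (R3) gives the first claim.

Let $S$ be the section containing $C$, and let $w$ be the strength of its marked player. Let $\Psi(s)$ be the probability that $\alpha^*$ wins if the winner of $S$ has strength $s$. Whenever $\alpha^*$ wins, the winner of $S$ wins some further matches and then loses exactly one. The wins contribute factors of the form $s/(s+b)$, and the loss contributes one factor $b/(s+b)$. Hence $s\Psi(s)$ is nondecreasing.

Given $y$, let $Z\le w$ be the strength of the winner of $S$, so that $g_C(y)=\mathbb E\,\Psi(Z)$. The marked player wins $S$ with probability at least $2^{-h}$. Thus $g_C(y)\ge\Psi(w)/n$.

In a match between strengths $a$ and $b$, the expected reciprocal strength of the winner is $2/(a+b)\le2/a$. Applying this along the path from the marked leaf gives $\mathbb E[1/Z]\le n/w$. Thus
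$$g_C(y)\le w\Psi(w)\,\mathbb E[1/Z]\le n\Psi(w).\qquad∎$$

Put $\eta=\varepsilon/(5kh^2)$ and $\Delta=\ln(2n^3/\eta)$. Choose an integer $H=(kh/\varepsilon)^{O(1)}+O(1)$ with
$$H\ge\max(16,\ 1/\eta,\ 2h\Delta+3).$$
In this section let $\delta=\ln(1+H^{-c_0})$, where we take $c_0$ to be an integer. Let $\Gamma$ be a multiple of $\delta$ between $2h\Delta+2$ and $2h\Delta+3$. To *clip* a piece $C$ is to raise all its ratings below $m_C-\Gamma$ to that value.

**Lemma 14.** *Suppose that, in a configuration, the piece $C$ contains a player rated at least $m_C-1$. Then the winning probabilities of $\alpha^*$ before and after clipping $C$ are each at least $1-\eta$ times the other.*

*Proof.* Give each match in $C$ an independent standard logistic variable $\zeta$. Let the left player win if its rating exceeds the right player's by more than $\zeta$. This realizes the Bradley–Terry probabilities, and we use the same variables before and after clipping. With probability at least $1-2ne^{-\Delta}=1-\eta/n^2$, all of them satisfy $|\zeta|\le\Delta$. Assume that they do.

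Put $\tau=m_C-\Gamma$. We claim that at each node of height $j$, either the two runs have the same winner with the same rating, or both winners are rated at most $\tau+j\Delta$. This holds at the leaves. In the induction step, the only nontrivial case is that one child has a common winner $b$, while the other has winners rated at most $\tau+(j-1)\Delta$. If $b>\tau+j\Delta$, then $b$ wins in both runs. Otherwise the second alternative holds.

At the root of $C$, both winners are rated at least $m_C-1-h\Delta>\tau+h\Delta$, so they agree. The two winning probabilities of $\alpha^*$ therefore differ by at most $(\eta/n^2)\sup g_C$. By Lemma 13, this is at most $\eta\inf g_C$. ∎

For $y\le m_C$, let $\rho_C(y)$ be the smallest point of the grid $\{m_C-i\delta:0\le i\le\Gamma/\delta\}$ that is at least $y$. This *rounded* rating is within $\delta$ of the clipped one. For $y>m_C$, put $\rho_C(y)=\infty$.

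The *profile* of a player rated $y$ is the vector $(\rho_C(y))_C$, indexed by the pieces. Each coordinate is monotone in $y$ and takes $H^{O(1)}$ values. Hence only $H^{O(1)}$ profiles occur.

*Proof of Theorem 1.* The algorithm tries all choices in Steps 1–3 below and returns the best seeding obtained.

1. Choose a candidate blueprint. Discard it if it gives $\alpha^*$ no chance of winning.
2. Choose how many of the remaining players of each profile go to each piece. Distribute the players arbitrarily according to these numbers, allowing only finite values of $\rho_C$ in $C$.
3. Give the players of each piece their rounded ratings, and choose a seeding of each piece from the list of Lemma 12.
4. Process the pieces one at a time. For a piece $C$, apply Theorem 4 to pass from its rounded ratings to its clipped ratings, using the interval $[m_C-\Gamma,m_C]$ and the payoff $g_C$ of the current configuration. Then restore the true ratings in $C$.

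For the analysis, take an optimal seeding and process its pieces one at a time. Clip the piece, transfer it to the rounded ratings by Theorem 4, and replace it by a listed seeding from Lemma 12. Theorem 4 applies by Lemma 13. Each of the three changes multiplies the winning probability of $\alpha^*$ by at least $1-\eta$, and no player leaves its piece.

The resulting arrangement of rounded ratings is produced by some choice in Steps 1–3, because the rounded ratings in a piece depend only on its profile counts. For this choice, each piece $C$ receives a player with $\rho_C=m_C$, whose true rating exceeds $m_C-\delta$. So Lemma 14 also applies in Step 4, and that step multiplies the winning probability by at least $(1-\eta)^2$ per piece. The output therefore has winning probability at least
$$(1-\eta)^{5kh^2}\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

There are $H^{O(1)}$ pieces, profiles and grid points, and $n\le2^H$. So there are $2^{H^{O(1)}}$ choices, and each takes $2^{H^{O(1)}}$ operations.

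It remains to bound the bit complexity. Since $e^\delta$ is rational, every grid point is the logarithm of a rational with $(LH)^{O(1)}$ bits. The breakpoints between types in Section 3 can be chosen on the same grid. Every probability that the algorithm computes is a sum of products of match probabilities, and so is a rational with $(LH)^{O(1)}$ bits. All computations can therefore be done exactly within the stated time. ∎

For ratings in a short range, no special property of the Bradley–Terry model is needed.

**Theorem 15.** *Suppose that the players have given ratings in a rating model on an interval of length $R\ge1$. Suppose that $P$ follows this model, except for matches within a given set $X\ni\alpha^*$ of $k$ players. Then a seeding with winning probability at least $(1-\varepsilon)\mathrm{OPT}$ can be found with $2^{(kR\log n/\varepsilon)^{O(1)}}$ arithmetic operations, comparisons and evaluations of $\sigma$.*

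*Proof.* Follow the proof of Theorem 1, with the sections as pieces and with no marking or clipping. Take $H=\lceil\max(16,R,h,1/\eta)\rceil$, and round all non-exceptional ratings to one grid of step $\delta$ in the interval. The argument then needs only Theorem 4, Lemma 12 and the first claim of Lemma 13. All three hold in every rating model. ∎

In Thurstone's model, $a$ beats $b$ with probability $\mathcal N(a-b)$, where $\mathcal N$ is the standard normal distribution function. The derivative of $\ln\mathcal N$ on $[-R_0,R_0]$ is at most $R_0+1$. So if the ratings span an interval of length $R_0$, rescaling them gives a rating model on an interval of length $R_0(R_0+1)$, and Theorem 15 applies.

## 5 Concluding remarks and future work

For Bradley–Terry players, a designer who is certain of no match at all can still find a nearly optimal seeding in quasi-polynomial time. The exponent of $\log n$ in our bound is large and we have not optimized it, so the result does not yet give a practical algorithm. Whether a polynomial-time approximation scheme exists remains open. Seeding Transfer itself is polynomial; the cost lies in the enumeration and in solving the rounded instances.

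Three further questions seem natural. The first is whether (R3) can be dropped, which would cover all monotone matrices. The second is whether exceptional players can have arbitrary probabilities against *everyone*, in analogy with the feedback vertex set question in [3]. Finally, our repaired seeding depends on the new ratings. We do not know whether one nearly optimal seeding can always withstand all inverse-polylogarithmic rating errors at once.
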